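# How Short Can a Bitmask Be? Query Bounds for Syndrome Decoding of Random Expander Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheraghchi and Ribeiro obtained codes of length $N$ with very fast syndrome decoding from $K$ errors by attaching a $\log N$-bit mask to every edge of a random expander. We study how far these masks can be shortened. In our model the masks are arbitrary but independent of the graph. The decoder has unlimited computing power and accesses the graph through an index of quasi-polynomially many lists, whose membership rules are also independent of the graph.

Suppose that $(\log N)^{\omega(1)}\le K\le N/512$. We prove that masks of $b\le\beta\log K$ bits, for a constant $\beta<1$, force $N^{1-\beta-o(1)}/2^b$ queries. In particular, plain random expander codes need $N^{1-o(1)}$ queries. Conversely, suitable masks of $b\le \log K$ bits allow deterministic decoding in time $KN^{1-b/\log K+o(1)}$. The exponent is therefore tight when $K=N^{o(1)}$. Both results hold over every field.

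We also show that the original bitmasked code, with large enough constants, has minimum distance $\Omega(K\log N)$ with high probability. Over GF(2) this is order-optimal for its redundancy when $K\le N^{1-\Omega(1)}$.

## 1 Introduction

The syndrome of a word with few errors is much shorter than the word itself, so one may hope to decode it in time far below the block length. BCH codes admit such a decoder [DORS08]. For expander codes [SS96], the standard decoders examine every position of the word [JXHC09].

Cheraghchi and Ribeiro [CR19] pointed out that no sublinear syndrome decoder was known for expander codes, and they avoided the problem by changing the code. Starting from a random expander, they attach the binary expansion of each position to all of its edges. A check that meets exactly one error then reveals where that error is. Their decoder corrects $K$ errors in time $O(K\log K\cdot\log N)$ over any field. The price is that the number of parity checks grows from $O(K\log N)$ to $O(K\log^2N)$.

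This raises two questions. The first is whether the masks need to be so long, or are needed at all. Each position has $\Theta(\log N)$ edges, so a constant number of bits per edge would be enough to identify it, if the decoder could tell which checks belong to the same error. The second question is whether the additional checks improve anything other than speed.

We answer the first question in a query model that includes the decoders above as well as the usual indexing methods. For the second, we show that the full masks multiply the minimum distance by $\Omega(\log N)$ when $K\le N^{1-\Omega(1)}$.

### 1.1 Related Work

Bit tests were used for sparse recovery by Cormode and Muthukrishnan [CM06], and were combined with expanders by Berinde et al. [BGIKS08]. The resulting sketch of [CR19] is still used, for instance in set reconciliation [LXYZ26].

The logarithmic overhead can be avoided by giving the graph special structure. Gilbert, Li, Porat, and Strauss [GLPS17] use two-layer hashing to recover real signals from $O(K\log N)$ measurements in time $K^{1+\alpha}\,\mathrm{polylog}\,N$, for any constant $\alpha>0$ and $K\le N^{1-\Omega(1)}$. Cheraghchi and Nakos [CN20] hash prefixes of the positions to obtain fast group testing schemes. Our lower bound is about uniformly random graphs, as used in [CR19], and does not apply to these constructions.

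The closest lower bounds come from similarity search. Our model is an adaptive relative of the list-of-points model of Andoni, Laarhoven, Razenshteyn, and Waingarten [ALRW17]. Ahle and Knudsen [AK20] studied subset queries in that framework, and we borrow from these works the idea of using a hypercontractive estimate. There, the query is a noisy version of one stored point. Here it is the exact sum of many stored columns, it carries labels chosen by the code designer, and the decoder may subtract each error that it finds. We are not aware of an earlier trade-off between mask length and the cost of syndrome decoding.

A bitmasked expander code is essentially an invertible Bloom lookup table [GM11] with $\Theta(\log N)$ hash functions. Bar-Lev et al. [BMERY23] designed tables with worst-case listing guarantees using linear codes and $B_h$-sequences. Our distance bound is for the unmodified random table. Expansion arguments give a distance that is a constant multiple of the size of the expanding sets [CCLO21, ZG25], which here is $O(K)$.

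### 1.2 Contributions and Techniques

Consider a random graph with $D=\Theta(\log N)$ layers, each having $M=\Theta(K)$ right vertices. In each layer we replace the bit-test matrix by an arbitrary binary matrix with $b$ rows, chosen independently of the graph. The decoder sees the graph through an *index*, which is a collection of lists defined by rules that do not depend on the graph. It pays only for the list entries that it reads. Adjacency lists, tries, and locality-sensitive hash tables are all examples.

For the next two results, assume that $(\log N)^{\omega(1)}\le K\le N/512$.

**Lower bound (Theorem 6 and Corollary 7).** Suppose that the index has $2^{\mathrm{polylog}\,N}$ lists and that $b\le\beta\log K$ for a constant $\beta<1$. Then correcting $K$ errors takes $N^{1-\beta-o(1)}/2^b$ queries. This holds for adaptive, randomized decoders over any field.

**Upper bound (Theorem 10).** For every $b\le\log K$ there are masks that allow deterministic decoding of all patterns of at most $K$ errors in time $KN^{1-b/\log K+o(1)}$, with high probability over the graph. The index has size $N^{1+o(1)}$.

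When $K=N^{o(1)}$, the shortest masks that allow $N^{o(1)}$ queries therefore have $(1\pm o(1))\log K$ bits. When $K=N^\delta$ for a constant $\delta\in(0,1)$, decoding with $K^{1+o(1)}$ queries requires $b=\Omega(\log N)$. In that range the $O(K\log^2N)$ checks of [CR19] are order-optimal within our model. Table 1 summarizes the trade-off.

| Mask length | Number of checks | Decoding time | Query lower bound |
|---|---|---|---|
| $0$ | $O(K\log N)$ | $O(N\log N)$ [JXHC09] | $N^{1-o(1)}$ (this work) |
| $\beta\log K$, $0<\beta<1$ | $O(K\log K\cdot\log N)$ | $N^{1-\beta+o(1)}$ (this work) | $N^{1-\beta-o(1)}$ (this work) |
| $\log K$ | $O(K\log K\cdot\log N)$ | $N^{o(1)}$ (this work) | |
| $\log N$ | $O(K\log^2N)$ | $O(K\log K\cdot\log N)$ [CR19] | |

*Table 1: Masked random expander codes for $(\log N)^{\omega(1)}\le K\le N^{o(1)}$. The lower bounds are in the model of Section 2.3, with quasi-polynomially many lists.*

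The lower bound has three steps. First, we find a well-spread family of error patterns that all display the same mask values, each of them many times. Second, we use a moment inequality to show that no short list is likely to contain an error, even if it is selected after seeing the syndrome. Third, we show that finding a few errors gives little help in finding more.

**Minimum distance (Theorem 11 and Proposition 12).** For the original masks, with $M\ge4$ and $D\ge7\log N$, the minimum distance over any fixed field exceeds $MD/4$ with high probability. The code of [CR19] thus uniquely determines $\Omega(K\log N)$ errors. However, over GF(2) and with large enough constants, decoding up to half this distance takes $\Omega(N/(K\log N))$ queries when $K\le N^{1/3}$, for an index of any size.

**Remark 1.** Our lower bounds are query bounds. They do not cover indexes or masks that are designed after seeing the graph, apart from the limited advice allowed in Theorem 6. Some restriction on preprocessing is necessary, since a computationally unbounded decoder that knows the graph needs no queries. When $K$ is polynomial in $N$, our upper and lower bounds differ by a factor of $K2^bN^{o(1)}$.

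### 1.3 Organization

Section 2 defines the codes and the query model. We prove the lower bound in Section 3 and give the decoder in Section 4. Section 5 treats the minimum distance of the fully masked code.

## 2 Preliminaries

### 2.1 Notation

We write $[N]=\{0,\dots,N-1\}$ and assume that $N\ge4$ is a power of two. Logarithms are in base 2. The number of nonzero entries of a vector $e$ is $\|e\|_0$. Running times count field operations and operations on $O(\log N)$-bit words.

### 2.2 Masked Expander Codes

A *layered graph* assigns to each position $x\in[N]$ a *record* $R_x\in[M]^D$. In layer $s\in[D]$, position $x$ is adjacent to the *cell* $(s,R_x(s))$. In a *random* layered graph, the records are independent and uniform. The graph is a $(D,K,\epsilon)$-*expander* if every set of $k\le K$ positions has at least $(1-\epsilon)Dk$ adjacent cells.

A system of $b$-bit *masks* consists of functions $\mu_s:[N]\to\{0,1\}^b$ for $s\in[D]$. Over a field $\mathbb F$, the syndrome of $e\in\mathbb F^N$ stores in cell $(s,u)$ the vector

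$$\sum_{x:\,R_x(s)=u}e_x\cdot(1,\mu_s(x))\in\mathbb F^{b+1}.$$

This defines a 0-1 parity-check matrix $H$ with $DM(b+1)$ rows. The case $b=0$ is the plain expander code. The code of [CR19] is the case where every $\mu_s(x)$ is the binary expansion of $x$. We call these the *full masks*.

By *standard parameters* we mean $D=c\log N$ and $M=cK$, where $c\ge64$ is a sufficiently large integer constant. A random layered graph is then a $(D,2K,1/100)$-expander with high probability (see [CRVW02] and [CR19, Section 2.2]).

### 2.3 The Query Model

Let $\Omega=[N]\times[M]^D$, and write $\nu(\mathcal A)=|\mathcal A|/|\Omega|$ for $\mathcal A\subseteq\Omega$.

**Definition 2 (Index).** An *index* is a family $\mathfrak F$ of subsets of $\Omega$, called *filters*. A *query* is a pair $(\mathcal F,a)\in\mathfrak F\times[N]$. Its answer is the least $x\ge a$ with $(x,R_x)\in\mathcal F$, together with $R_x$, or $\bot$ if there is no such $x$.

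The masks, the index, and the decoder are fixed before the graph is drawn. The decoder receives the whole syndrome and may make adaptive, randomized queries. All other computation is free. A decoder *with $h$ bits of advice* also receives an $h$-bit string that may depend arbitrarily on the graph.

The filter $\Omega$ gives access to the table of records, which is all that the decoders of [CR19] need. The filters $\{(x,\rho):\rho(s)=u\}$ give the adjacency lists of the cells. Filters that fix several coordinates give tries. The preimages of any hash function on $\Omega$ give a hash table.

## 3 The Lower Bound

Fix the masks and the index $\mathfrak F$. Let $\ell$ be an integer with $2^\ell\ge|\mathfrak F|N^3$, and set

$$\kappa=\frac{K}{D\,2^b\log(4K)},\qquad h=\left\lfloor\frac{\kappa}{2D}\right\rfloor,\qquad \gamma=1-\frac{\log(1+\ell M/\kappa)}{\log(M/D)}.$$

Throughout this section we assume

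$$K\le N/512,\qquad M>D,\qquad h\ge1,\qquad \gamma>0. \tag{1}$$

All error values will equal 1, so the field plays no role.

### 3.1 A Hard Family of Error Patterns

A uniformly random error pattern need not be hard, because the masks could reserve some values for a rare set of positions and spell out those positions. We therefore choose the patterns according to the masks.

The *profile* of $\mathcal S\subseteq[N]$ is the array $\mathbf k$ with entries $k_{s,v}=|\{x\in\mathcal S:\mu_s(x)=v\}|$. It determines $|\mathcal S|$, which we denote by $|\mathbf k|$. Let $\mathfrak S_{\mathbf k}$ be the family of sets with profile $\mathbf k$.

**Lemma 3.** *There is a profile $\mathbf k$ with $1\le|\mathbf k|\le K$ and $\mathfrak S_{\mathbf k}\neq\emptyset$ such that:*

1. *every nonzero entry of $\mathbf k$ is at least $\kappa$;*
2. *a uniformly random $\mathcal S\in\mathfrak S_{\mathbf k}$ contains any given set $\mathcal U$ with probability at most $(4K/N)^{|\mathcal U|}$.*

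*Proof.* We adapt the usual way of passing to a spread subfamily (see [ALWZ21]) by adding a penalty for nonzero entries. Let $z(\mathbf k)$ be the number of such entries, and let $\lambda=K/(D2^b)$. Among the profiles of sets of size at most $K$, choose one that maximizes

$$\Phi(\mathbf k)=\log|\mathfrak S_{\mathbf k}|-|\mathbf k|\log\frac{N}{4K}-\lambda z(\mathbf k).$$

There are at least $(N/K)^K$ sets of size $K$. They have fewer than $(4K)^{D2^b}=2^{K/\kappa}\le2^K$ profiles. Since $\lambda z(\mathbf k)\le K$, one of these profiles satisfies

$$\Phi>K\log\frac NK-K-K\log\frac{N}{4K}-K=0.$$

The empty profile has $\Phi=0$, so the maximizer $\mathbf k$ is not empty.

Suppose that $\mathcal U$ is contained in a fraction $p>0$ of the sets in $\mathfrak S_{\mathbf k}$. Deleting $\mathcal U$ maps these sets injectively to sets with a common profile $\mathbf k'$. Maximality gives

$$\log p+|\mathcal U|\log\frac{N}{4K}+\lambda\big(z(\mathbf k)-z(\mathbf k')\big)\le0. \tag{2}$$

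As $z(\mathbf k')\le z(\mathbf k)$, this proves the second claim.

For the first claim, let $u=k_{s,v}>0$. Some set $\mathcal U$ of size $u$ equals $\{x\in\mathcal S:\mu_s(x)=v\}$ for at least an $N^{-u}$ fraction of $\mathcal S\in\mathfrak S_{\mathbf k}$. Deleting it makes the entry $(s,v)$ zero. Then (2) gives $\lambda\le u\log(4K)$, which means $u\ge\kappa$. ∎

Fix this profile. We generate the error set and the graph together, in three steps.

1. For each $(s,v)$, draw a list $Y_{s,v}$ of $k_{s,v}$ independent uniform elements of $[M]$.
2. Independently draw $\mathcal S$ uniformly from $\mathfrak S_{\mathbf k}$. For each $(s,v)$, match $\{x\in\mathcal S:\mu_s(x)=v\}$ to the entries of $Y_{s,v}$ by an independent uniform bijection. Let $R_x(s)$ be the entry matched to $x$.
3. Draw independent uniform records $R'_x$ for all $x\in[N]$, and set $R_x=R'_x$ for $x\notin\mathcal S$.

Then $R$ is a random layered graph independent of $\mathcal S$. The syndrome of the indicator vector of $\mathcal S$ is a function of $Y$ alone: each occurrence of $u$ in $Y_{s,v}$ contributes $(1,v)$ to cell $(s,u)$.

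Let $y_{s,v}(u)$ be the fraction of entries of $Y_{s,v}$ that equal $u$, or zero if the list is empty. Define a weight on $\Omega$ by

$$w(x,\rho)=\frac1N\prod_{s\in[D]}y_{s,\mu_s(x)}(\rho(s)),$$

and extend it additively to sets. Each *fiber* $\{x\}\times[M]^D$ has weight at most $1/N$.

Let $\mathcal P=\{(x,R_x):x\in\mathcal S\}$. We claim that for distinct $\omega_1,\dots,\omega_h\in\Omega$,

$$\Pr[\omega_1,\dots,\omega_h\in\mathcal P\mid Y,R']\le\prod_{i=1}^h8K\,w(\omega_i). \tag{3}$$

If two of the pairs have the same position, the probability is zero. Otherwise, all $h$ positions lie in $\mathcal S$ with probability at most $(4K/N)^h$. Given $\mathcal S$, expose their matches one at a time. Fewer than $h\le k_{s,v}/(2D)$ entries of any nonempty list have been used, so the next match has value $u$ with probability at most $y_{s,v}(u)/(1-\frac1{2D})$. Since $(1-\frac1{2D})^D\ge\frac12$, we obtain (3).

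### 3.2 Small Sets Have Small Weight

The decoder chooses its filters after seeing $Y$. We therefore need a bound on $w(\mathcal A)$ that is strong enough for a union bound over the whole index.

**Lemma 4.** *For every fixed $\mathcal A\subseteq\Omega$, we have $\Pr_Y[w(\mathcal A)>6\nu(\mathcal A)^\gamma]\le2^{-\ell}$.*

*Proof.* By Markov's inequality, it suffices to prove that $\mathbb E[w(\mathcal A)^\ell]\le(3\nu(\mathcal A)^\gamma)^\ell$.

Consider first a single list of $k\ge\kappa$ uniform entries, with frequencies $y$. Fix $u_1,\dots,u_r\in[M]$, and let $c_i$ be the number of $i'<i$ with $u_{i'}=u_i$. Then $\mathbb E\prod_iy(u_i)$ is the probability that $r$ entries sampled with replacement read $u_1,\dots,u_r$.

Condition on the first $i-1$ samples being correct. The next sample revisits an entry of value $u_i$ with probability at most $c_i/k$, and a new entry has value $u_i$ with probability $1/M$. Hence

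$$\mathbb E\prod_{i=1}^rMy(u_i)\le\prod_{i=1}^r\left(1+\frac{c_iM}{\kappa}\right). \tag{4}$$

Next, note that $w(\mathcal A)$ is the average over $(x,\rho)\in\Omega$ of $\mathbf 1_{\mathcal A}(x,\rho)\prod_sMy_{s,\mu_s(x)}(\rho(s))$. Let $\omega_i=(x_i,\rho_i)$, for $1\le i\le\ell$, be independent and uniform in $\Omega$. Let $c_{i,s}$ be the number of $i'<i$ with $\rho_{i'}(s)=\rho_i(s)$. The lists are independent, and terms involving an empty list vanish. Applying (4) to each list gives

$$\mathbb E[w(\mathcal A)^\ell]\le\mathbb E\prod_{i=1}^\ell\mathbf 1_{\mathcal A}(\omega_i)\,g_i,\qquad\text{where } g_i=\prod_{s\in[D]}\left(1+\frac{c_{i,s}M}{\kappa}\right). \tag{5}$$

Here $c_{i,s}$ also counts coincidences between different lists of layer $s$, which only increases the bound.

Fix $\omega_1,\dots,\omega_{i-1}$. The variables $c_{i,s}$ are then independent across $s$, lie in $[0,\ell]$, and have mean at most $\ell/M$. Put $q=1/(1-\gamma)>1$, so that $(1+\ell M/\kappa)^q=M/D$. By convexity,

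$$\left(1+\frac{c_{i,s}M}{\kappa}\right)^q\le1+\frac{c_{i,s}}{\ell}\cdot\frac MD.$$

It follows that $\mathbb E_{\omega_i}[g_i^q]\le(1+1/D)^D\le3$. Hölder's inequality now gives

$$\mathbb E_{\omega_i}[\mathbf 1_{\mathcal A}(\omega_i)\,g_i]\le3\nu(\mathcal A)^{1-1/q}=3\nu(\mathcal A)^\gamma.$$

Applying this to (5) for $i=\ell,\ell-1,\dots,1$ completes the proof. ∎

### 3.3 Adaptive Decoders

The next lemma turns (3) into a bound on adaptive search.

**Lemma 5.** *Let $\mathcal P$ be a random subset of a finite set with nonnegative weights. Suppose that any $h$ distinct elements all lie in $\mathcal P$ with probability at most the product of their weights. Consider a decision tree that tests distinct elements for membership in $\mathcal P$, with total tested weight at most $\Lambda$ on every branch. Then the tree receives $h$ positive answers with probability at most $\Lambda^h/h!$.*

*Proof.* For each path that ends with its $h$-th positive answer, take the product of the weights of its positive elements. The probability in question is at most the sum of these products. We show by induction on $h$ that this sum is at most $\Lambda^h/h!$ for every tree. The case $h=0$ is trivial.

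Let $w_1,w_2,\dots$ be the weights tested along the all-negative branch. Splitting according to the first positive answer bounds the sum by

$$\sum_iw_i\frac{(\Lambda-w_1-\dots-w_i)^{h-1}}{(h-1)!}\le\int_0^\Lambda\frac{(\Lambda-t)^{h-1}}{(h-1)!}\,dt=\frac{\Lambda^h}{h!}.\qquad∎$$

We can now prove the main result.

**Theorem 6.** *Assume (1), and let $\mathcal S$ be uniform in the family of Lemma 3. Suppose that a decoder has $h$ bits of advice and makes at most*

$$T\le\frac{h}{2000K}\left(\frac{N}{2\ell}\right)^{\gamma}$$

*queries. Then it recovers $\mathcal S$ from its syndrome with probability at most $2/N+2^{-h}$, over the random graph, the set $\mathcal S$, and its own coins.*

*Proof.* A *segment* is a set $\mathcal F\cap(\mathcal I\times[M]^D)$, where $\mathcal F\in\mathfrak F$ and $\mathcal I\subseteq[N]$ is an interval. There are at most $|\mathfrak F|N^2\le2^\ell/N$ segments. A segment $\mathcal A$ contains no pair $(x,R_x)$ with probability at most $\exp(-N\nu(\mathcal A))$. Together with Lemma 4, this shows that the following two statements hold except with probability $2/N$:

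- Every segment $\mathcal A$ satisfies $w(\mathcal A)\le6\nu(\mathcal A)^\gamma$.
- Every segment $\mathcal A$ that contains no pair $(x,R_x)$ satisfies $\nu(\mathcal A)\le\ell/N$.

Call this the *good event*. A query $(\mathcal F,a)$ *scans* the segment of $\mathcal F$ from $a$ to the returned position, or to $N-1$ if the answer is $\bot$. On the good event, a scanned segment has density at most $(\ell+1)/N$. Its weight is therefore at most $6(2\ell/N)^\gamma$.

Now fix $Y$, $R'$, the decoder's coins, and an advice string. This fixes the syndrome. We simulate the decoder using membership tests for $\mathcal P$, remembering all answers so that no test is repeated. To answer $(\mathcal F,a)$, go through $x=a,a+1,\dots$ and do the following.

1. Test every pair of $\mathcal F$ with position $x$.
2. If $(x,R'_x)\in\mathcal F$, test the whole fiber of $x$.

These tests determine whether $(x,R_x)\in\mathcal F$, and they determine $R_x$ if so. Indeed, a positive test reveals $R_x$. If no test is positive and Step 2 was skipped, then $(x,R_x)\notin\mathcal F$ whether or not $x\in\mathcal S$. If no test is positive and Step 2 was performed, then $x\notin\mathcal S$ and $R_x=R'_x$. We return the first $x$ with $(x,R_x)\in\mathcal F$.

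When the decoder outputs a set, we test the fibers of its first $h$ positions. We stop the simulation as soon as $h$ tests have been positive. Since $|\mathcal S|\ge\kappa\ge h$, a correct output leads to $h$ positive tests.

Each fiber tested in Step 2 either ends a query or contains a positive test. So at most $T+2h$ whole fibers are tested altogether. On the good event, the total $w$-weight tested is at most

$$6T\left(\frac{2\ell}N\right)^\gamma+\frac{T+2h}{N}\le7T\left(\frac{2\ell}N\right)^\gamma+\frac{2h}N.$$

By our bounds on $T$ and $K$, this quantity multiplied by $8K$ is at most $h/32+h/32=h/16$.

We make the simulation abort before its total $8Kw$-weight would exceed $\Lambda=h/16$. This never happens on the good event. By (3) and Lemma 5, the truncated simulation receives $h$ positive answers with probability at most

$$\frac{\Lambda^h}{h!}\le\left(\frac{3\Lambda}{h}\right)^h\le4^{-h}.$$

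A union bound over the $2^h$ advice strings finishes the proof. ∎

**Corollary 7.** *Take standard parameters with $(\log N)^{\omega(1)}\le K\le N/512$, and let $|\mathfrak F|\le2^{\mathrm{polylog}\,N}$. Fix constants $\beta\in[0,1)$ and $\eta>0$, and let $b\le\beta\log K$. Consider a decoder with at most $K^{1-\beta-\eta}$ bits of advice that makes at most $N^{1-\beta-\eta}/2^b$ queries. Then, for all but an $o(1)$ fraction of graphs, there is a pattern of at most $K$ errors that it decodes with probability $o(1)$.*

*Proof.* We may take $\ell=\mathrm{polylog}\,N$. Both $\kappa$ and $h$ are at least $K/(2^b\,\mathrm{polylog}\,N)$, and

$$\gamma\ge1-\frac{b+O(\log\log N)}{\log K-O(\log\log N)}\ge1-\beta-o(1).$$

Theorem 6 therefore applies for large $N$ and bounds the average success probability by $o(1)$. The claim follows from Markov's inequality over the graph. ∎

For $K=N^\delta$, the lower bound is at least $N^{1-\beta(1+\delta)-o(1)}$. Thus $K^{1+o(1)}$ queries require $b\ge\big(\frac{1-\delta}{1+\delta}-o(1)\big)\log K$, as claimed in Section 1.2.

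## 4 Decoding with Short Masks

In this section we use standard parameters and assume that $(\log N)^{\omega(1)}\le K\le N/512$, that $b\le\log K$, and that $N$ is large.

The idea is to use the same mask in many consecutive layers. After guessing the mask of an error, the decoder has only about $K/2^b$ candidates for its cell in each of those layers. About $\log N/\log K$ cells identify a position, which can then be found by a partial-match lookup [Riv76]. The mask must still change from time to time, since otherwise all errors could share it.

Set

$$g=\left\lceil\sqrt{\log K}\right\rceil,\qquad P=\lfloor D/g\rfloor,\qquad \tau=2^{20g}K/2^b,\qquad j=\left\lceil\frac{\log N}{\log M}\right\rceil.$$

Divide the first $Pg$ layers into $P$ *blocks* of $g$ layers each. All layers of block $i$ use the mask $\phi_i$ given by the next lemma. The remaining layers, fewer than $D/20$ of them, use the zero mask.

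**Lemma 8.** *There are functions $\phi_1,\dots,\phi_P:[N]\to\{0,1\}^b$ with the following property. For every $k\le K$ and all sets $\mathcal V_1,\dots,\mathcal V_P\subseteq\{0,1\}^b$ of size at most $gk/\tau$, at most $k/4$ positions $x$ satisfy $\phi_i(x)\in\mathcal V_i$ for more than $P/5$ indices $i$.*

*Proof.* Choose the functions at random. Each $\mathcal V_i$ has density at most $g2^{-20g}\le2^{-19g}$. A given position therefore satisfies the condition with probability at most $2^P2^{-19gP/5}\le N^{-3}$.

Let $u=\lfloor k/4\rfloor+1$. The probability that $u$ positions satisfy the condition is at most $N^{-2u}$. The sets $\mathcal V_i$ can be chosen in at most $2^{(b+1)Dk/\tau}$ ways. This is at most $N^u$, because $k\le4u$, $D=O(\log N)$, and $b+1=o(\tau)$. Summing over $k$, the failure probability is at most $4\sum_{u\ge1}N^{-u}=o(1)$. ∎

The index consists of $\Omega$ and all filters that fix the cells of a position in $j$ layers. There are at most $(DM)^j\le N^3$ filters of the latter kind, and each contains at most one pair $(x,R_x)$ in expectation. It contains $r$ or more such pairs with probability at most $1/r!$. Hence, with high probability, each contains at most $\log N$ of them.

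We store one sorted array of the positions for every set of $j$ layers. This takes $D^jN\,\mathrm{polylog}\,N=N^{1+o(1)}$ space and answers a query in time $\mathrm{polylog}\,N$.

Say that a cell *shows* $v\in\{0,1\}^b$ if its first entry is nonzero and $v$ marks which of its other entries are nonzero. A cell in layer $s$ that is adjacent to exactly one error $x$ shows $\mu_s(x)$.

> **Algorithm 1: One round of decoding, on input $He$**
>
> 1. For each block $i$, let $\mathcal V_i$ be the set of values shown by more than $\tau$ cells in some layer of the block.
> 2. Enumerate all ways of choosing:
>    - a set $\mathcal J$ of $j$ layers lying in at most $\lceil4j/g\rceil$ blocks;
>    - a value $v_i\notin\mathcal V_i$ for each block $i$ that meets $\mathcal J$;
>    - in each layer of $\mathcal J$, a cell that shows the value chosen for its block.
> 3. For each choice, look up the positions adjacent to all $j$ chosen cells. Call these positions *candidates*.
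> 4. Start from $\hat e=0$. For each candidate $x$, if more than $D/2$ of its cells have the same nonzero first entry $a$, set $\hat e_x=a$. Output $\hat e$.

**Lemma 9.** *If the graph is a $(D,2K,1/100)$-expander and $\|e\|_0=k\le K$, then Algorithm 1 outputs $\hat e$ with $\|e-\hat e\|_0\le k/2$.*

*Proof.* If $k=0$ there are no candidates, so assume $k\ge1$. By expansion, there are at most $Dk/50$ pairs $(x,s)$ such that the error $x$ shares its cell in layer $s$ with another error. So all but $0.08k$ errors are alone in at least $3D/4$ of their cells.

At most $k$ cells per layer show a value, so $|\mathcal V_i|\le gk/\tau$. By Lemma 8, all but $k/4$ errors have $\phi_i(x)\in\mathcal V_i$ for at most $P/5$ blocks. Call an error *good* if it has both of these properties. At most $0.33k$ errors are not good.

Fix a good error $x$. Call a layer *usable* if $x$ is alone in its cell and the layer belongs to a block $i$ with $\phi_i(x)\notin\mathcal V_i$. There are at least $3D/4-D/5-D/20=D/2$ usable layers. Blocks with fewer than $g/4$ usable layers account for at most $D/4$ of them. So at least $D/(4g)$ blocks have $g/4$ or more usable layers.

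Since $j\le D/16$, we can select $\lceil4j/g\rceil$ such blocks, and together they contain at least $j$ usable layers. Thus $x$ is a candidate, and Step 4 sets $\hat e_x=e_x$.

It remains to count the positions outside the support of $e$ that receive a nonzero value. Take any $u\le k$ of them. Each has more than half of its cells adjacent to errors, so expansion gives

$$0.99D(k+u)\le Dk+Du/2.$$

This forces $u\le0.03k$, so there are at most $0.03k$ such positions in total. We conclude that $\|e-\hat e\|_0\le0.36k$. ∎

**Theorem 10.** *Under the assumptions of this section, the following holds with high probability over the graph. Over every field, every $e$ with $\|e\|_0\le K$ can be recovered deterministically from $He$ in time $KN^{1-b/\log K+o(1)}$, using an index of size $N^{1+o(1)}$.*

*Proof.* Run Algorithm 1, subtract $H\hat e$ from the syndrome, and repeat. By Lemma 9, the outputs of $\lfloor\log K\rfloor+1$ rounds sum to $e$.

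Step 2 enumerates at most $D^j\,2^{b(4j/g+1)}\,\tau^j$ choices. Since $j\le\log N/\log K+1$, the logarithm of this number is at most

$$j\big(\log K-b+O(g+\log D)\big)+b\le\left(1-\frac b{\log K}+o(1)\right)\log N+\log K.$$

Each choice takes time $\mathrm{polylog}\,N$. Reading and updating the syndrome takes time $K\,\mathrm{polylog}\,N$ per round. ∎

## 5 The Minimum Distance with Full Masks

We now return to the code of [CR19]. A direct union bound over supports of size $u$ pays for $N^u$ choices of positions. We avoid this cost by fixing the pattern of edges first. Every bit of the position labels then gives a kernel vector of that pattern, and this leaves very few possible labelings.

**Theorem 11.** *Fix a field $\mathbb F$, and let $M\ge4$ and $D\ge7\log N$. With probability at least $1-1/N$, the code given by a random layered graph and the full masks has minimum distance greater than $MD/4$.*

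*Proof.* Let $n=\log N$, and fix $1\le u\le\min\{MD/4,N\}$. Let $A$ be the $MD\times u$ adjacency matrix of $u$ independent uniform records. For a tuple $\mathbf x=(x_1,\dots,x_u)$ of distinct positions, let $\mathbf x^{(i)}\in\{0,1\}^u$ list their $i$-th bits.

Say that $\mathbf x$ *fits* $A$ if there is $e\in\mathbb F^u$ with no zero entry such that $e$ and all the coordinatewise products $e\circ\mathbf x^{(i)}$ lie in $\ker A$. A tuple is the support of a codeword exactly when it fits the adjacency matrix of its own records. That matrix is distributed as $A$ for every tuple. Hence

$$\Pr[\text{there is a codeword of weight }u]\le\mathbb E_A\big|\{\mathbf x:\mathbf x\text{ fits }A\}\big|. \tag{6}$$

We first count the tuples that fit a matrix $A$ with $\dim\ker A=r$. There are none if $r=0$. Otherwise, choose a set $\mathcal I$ of $r$ coordinates that determine the vectors of $\ker A$. Fix $x_a$ for $a\in\mathcal I$, which can be done in at most $N^r$ ways.

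Each of the $nu$ entries of the vectors $e\circ\mathbf x^{(i)}$ is now a fixed linear form in $e_{\mathcal I}\in\mathbb F^r$. Since $e$ has no zero entry, the set of forms that vanish determines $\mathbf x$. This set is in turn determined by a maximal independent subset of it, which has at most $r$ members. So the number of fitting tuples is at most

$$N^r(nu+1)^r\le N^{3r}.$$

Next we bound the dimension of the kernel, using an argument in the style of Odlyzko [Odl88]. Let $V\subseteq\mathbb F^{MD}$ be a subspace of dimension at most $MD/4$. Its vectors are determined by some set of $\dim V$ coordinates. Suppose that $d_s$ of these lie in layer $s$. A column of $A$ has at most $\prod_s(d_s+1)$ possible restrictions to these coordinates, and this product is at most $(M/4+1)^D$ by the AM–GM inequality. Therefore a random column lies in $V$ with probability at most

$$\left(\frac14+\frac1M\right)^D\le N^{-7}.$$

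The dimension of $\ker A$ equals the number of columns spanned by the earlier columns. It follows that $\Pr[\dim\ker A\ge r]\le\binom ur N^{-7r}\le N^{-6r}$.

The right side of (6) is thus at most $\sum_{r\ge1}N^{-3r}\le2N^{-3}$. Summing over $u$ proves the theorem. ∎

For standard parameters the distance is $\Omega(K\log N)$. By the sphere-packing bound, a binary code with $m\le N^{1-\Omega(1)}$ checks has distance $O(m/\log N)$. So for $K\le N^{1-\Omega(1)}$, the plain binary code has distance $O(K)$, while the fully masked one has distance $\Theta(K\log N)$. The masks increase the distance and the number of checks by the same order.

Finally, we show that decoding up to half this distance requires many queries. The mixing step below is akin to the analysis of shuffled additive shares in [IKOS06].

**Proposition 12.** *Take standard parameters and the full masks over GF(2), and let $t=8M\log N$, so that $2t\le MD/4$. Assume $t\le N$. For an index of any size, a decoder with $T$ queries and no advice recovers a uniformly random set of $t$ errors with probability $O(t(T+t)/N)$.*

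*Proof.* We may assume that $t^2\le N/2$ and that the decoder outputs at most $t$ positions. Draw independent uniform pairs $\omega_i=(x_i,\rho_i)\in\Omega$ for $1\le i\le t$, and let $\sigma$ be the sum of the columns that they define. We first show that $\sigma$ is almost independent of each $\omega_i$.

Consider the other $t-1$ pairs and fix their positions. Their contributions to different layers are independent. In each layer, the $M$ cells add up to the same vector $\sum_{i'\neq i}(1,x_{i'})$, where positions are identified with their binary expansions.

A Fourier character of one layer assigns a label $a_u\in\mathbb F_2^{1+\log N}$ to each cell $u$. Suppose that exactly $r$ labels differ from a most frequent one. Averaged over the positions, the squared Fourier coefficient is

$$\left(\mathbb E_x\Big[\big(\mathbb E_u(-1)^{\langle a_u,(1,x)\rangle}\big)^2\Big]\right)^{t-1}\le\Pr_{u,u'}[a_u=a_{u'}]^{t-1}\le\left(1-\frac rM\right)^{t-1}.$$

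There are at most $2N(2NM)^r$ such characters. The $2N$ characters with $r=0$ correspond to the fixed sum of the cells. By Parseval's identity, the expected $\chi^2$-distance of the layer from the uniform distribution with that sum is at most

$$\sum_{r\ge1}\Big(2NM\exp\big(-(t-1)/M\big)\Big)^r\le2N^{-8}.$$

The expected statistical distance is thus at most $N^{-4}$ per layer, and the sum of the positions is uniform. So the contribution of the other pairs is $O(N^{-3})$-close to uniform on the arrays whose layers have a common sum with first bit $t-1\bmod2$. Adding any one column maps this set onto the same set with first bit $t\bmod2$. Hence $(\omega_i,\sigma)$ is $O(N^{-3})$-close to a pair of independent variables, the first of which is uniform.

Now run the decoder on $\sigma$ with an independent random graph $R'$. Say that $\omega_i$ *disturbs* this run if replacing $R'_{x_i}$ by $\rho_i$ changes the answer to some query. At the first changed answer, one of the two graphs returns $x_i$. Each of the two graphs, taken alone, is independent of $x_i$. So $\omega_i$ disturbs the run with probability at most $2T/N+O(N^{-3})$. Similarly, the output contains $x_1$ with probability at most $t/N+O(N^{-3})$.

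The positions $x_i$ are distinct with probability at least $1/2$. Conditioned on this, making all $t$ replacements yields a random graph and an independent uniform error set with syndrome $\sigma$. If no single replacement changes an answer, then making all of them does not change one either. The decoder can therefore succeed only if some $\omega_i$ disturbs the run or the output contains $x_1$. A union bound gives the claim. ∎

We do not know the largest number of errors, between $\Theta(K)$ and $\Theta(K\log N)$, that the fully masked code can correct with $\mathrm{poly}(K,\log N)$ queries.
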